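\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Strict Degree Hierarchy for Convex Matrix Inequalities, with application to the Exact Convexification of BMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study exact reformulations of matrix inequalities by auxiliary variables and affine projection. For every even $d\geq 4$ we prove that there is a positive semidefinite convex (psd-convex) polynomial matrix inequality of degree $d$ that cannot be reformulated by finitely many psd-convex polynomial inequalities of lower degree, whatever their sizes. For any prescribed $m$, the example can also be made to resist analytic psd-convex inequalities of size at most $m$, those with sum-of-squares Hessians, and tame convex sets of dimension at most $m$, such as exponential and power cones. The examples are probabilistic and have many variables. The main tool is a rigidity property of the linearization error of a psd-convex mapping. As an application, we consider bilinear matrix inequalities (BMIs) with compact convex feasible sets. The least degree of an exact psd-convex polynomial reformulation of such a BMI takes precisely the values $1,4,6,8,\dots$ and $\infty$.
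\end{abstract}

\section{Introduction}
Controller synthesis often leads to bilinear matrix inequalities (BMIs), whereas reliable solvers exist mainly for linear matrix inequalities (LMIs). Between the two lie the constraints $G(z)\preceq 0$ in which $G$ is convex for the semidefinite order, or \textit{psd-convex}. Tran Dinh, Gumussoy, Michiels and Diehl \cite{TGMD} solve BMI problems through a sequence of such constraints. Their implementation assumes that $G$ has Schur complement form, so that each subproblem has LMI constraints. They regard this assumption as technical and propose general psd-convex mappings for nonlinear semidefinite programming. This raises the question of how much these mappings can express. Without convexity, auxiliary variables reduce every polynomial constraint to degree two. Is there a similar normal form that preserves psd-convexity, perhaps of degree four, or built from a finite list of cones? And if the feasible set of a BMI is convex, how complicated can its simplest psd-convex description be?

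Earlier work concerns mostly reformulation by LMIs. Helton and Nie \cite{HN} gave sufficient conditions for scalar inequalities, and Scheiderer \cite{Sch25} showed that second-order cones suffice for compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary. Nie \cite{Nie} gave sufficient conditions for psd-convex polynomial inequalities, which cover the quadratic ones. For dimension-free problems, Helton and McCullough proved that convex noncommutative polynomials have degree at most two \cite{HM04} and that bounded convex free basic semialgebraic sets are given by LMIs \cite{HM12}. In the other direction, Scheiderer \cite{Sch18} found convex semialgebraic sets with no LMI reformulation. Further examples are the separable states \cite{Fawzi}, the copositive cones \cite{BKT} and, according to a recent preprint, some hyperbolicity cones \cite{OAI}. Averkov \cite{Ave} showed that LMIs form a strict hierarchy with respect to block size. Lee \cite{Lee} studied a different notion of reformulation, which permits nonlinear changes of variables. The obstructions in \cite{Sch18,Fawzi,BKT} rest on the fact that LMI multipliers produce sums of squares. Nonlinear psd-convex constraints produce more than that, so a new obstruction is needed to compare them with each other.

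\vskip 0.1cm
\noindent\textbf{Contribution. }
We show that no normal form of bounded degree exists for exact reformulations by auxiliary variables and affine projection. Every even degree $d\geq 4$ describes sets that lower degrees cannot describe (Theorem \ref{th:main}). This remains true if the reformulation may also use analytic psd-convex inequalities of bounded size, analytic psd-convex inequalities of any size with sum-of-squares Hessians, and tame convex sets of bounded dimension. The example depends on $d$ and on the bounds. We then determine all values of the least degree needed to convexify a BMI with compact convex feasible set (Theorem \ref{th:bmi}).

The central step is Lemma \ref{le:rigid}. Suppose that the linearization error of a psd-convex mapping, tested against a moving vector, vanishes to order $d$ at every point of a curve. We prove that only the second and the $d$-th derivative of the mapping contribute to its leading term. The second derivative contributes a sum of squares, and the $d$-th derivative is zero if the degree is less than $d$.

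Several ideas are borrowed. Testing a reformulation on the translates of one form is due to Scheiderer \cite{Sch18}. We use this idea through generically analytic factorizations, as Fawzi \cite{Fawzi} does; see also \cite{GPT}. Weighted principal parts of convex functions go back to Schulz \cite{Schulz}. Convex forms that are not sums of squares were found by Blekherman \cite{Ble} near $\norm{x}^d$, and explicitly by Saunderson \cite{Sau}. We need forms with stronger properties, and obtain them by a random tensor argument of the kind used in \cite{HSS,BGL}.

\vskip 0.1cm
\noindent\textbf{Outline of the paper. }
Section \ref{sec:pre} collects definitions and auxiliary facts. Section \ref{sec:lifts} states the main theorem and constructs the examples. Section \ref{sec:rigid} proves the rigidity lemma and the main theorem. Section \ref{sec:app} treats BMIs, and Section \ref{sec:end} concludes. The probabilistic estimate is proved in the Appendix.

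\section{Preliminaries}\label{sec:pre}
We write $\Sym^p$ for the real symmetric $p\times p$ matrices, $\preceq$ for the semidefinite order, and $X\circ Y:=\mathrm{trace}(XY)$. The $r$-th derivative of a mapping $G$ is $D^rG(z)[y_1,\dots,y_r]$, and $DG(z)^*$ is the adjoint of the first derivative. Analytic means real analytic, a \textit{form} is a homogeneous polynomial, and \textit{sos} stands for sum of squares. Throughout,
\[
d=2\ell\geq 4 .
\]

\begin{definition}
Let $U\subseteq\R^N$ be open and convex. A mapping $G:U\to\Sym^p$ is \textit{psd-convex} if $z\mapsto v^TG(z)v$ is convex for each $v\in\R^p$. If $G$ is also analytic, the set $\{z\in U \mid G(z)\preceq 0\}$ is called a \textit{psd-convex constraint} of \textit{size} $p$.
\end{definition}

For such $G$ we have $D^2G(z)[y,y]\succeq 0$, and the \textit{linearization error}
\[
\Delta(z,\bar z):=G(z)-G(\bar z)-DG(\bar z)[z-\bar z]
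\]
is positive semidefinite. The next lemma shows that multipliers exist even if $G(z)\prec0$ has no solution.

\begin{lemma}\label{le:mult}
Let $C=\{z\in U\mid G(z)\preceq0\}$ be a psd-convex constraint with nonempty interior. Let $\bar z\in C$, and let $\mu$ be an affine function with $\mu(\bar z)=0$. Then $\mu\geq0$ on $C$ if and only if there is $\Lambda\succeq0$ with
\begin{equation}\label{eq:kkt}
\Lambda\circ G(\bar z)=0,\qquad \nabla\mu=-DG(\bar z)^*\Lambda .
\end{equation}
For any such $\Lambda$,
\begin{equation}\label{eq:cert}
\mu(z)=\Lambda\circ(-G(z))+\Lambda\circ\Delta(z,\bar z)\qquad (z\in U).
\end{equation}
\end{lemma}
\begin{proof}
Substitution shows that \eqref{eq:kkt} implies \eqref{eq:cert}, and hence $\mu\geq0$ on $C$.

For the converse, take an interior point $z^0$ of $C$ and $v\in\ker G(z^0)$. The convex function $v^TGv$ has a local maximum $0$ at $z^0$, so it vanishes near $z^0$. Since $G\preceq0$ there, $Gv=0$ near $z^0$, and by analyticity on all of $U$. In a suitable orthonormal basis we therefore have $G=\mathrm{diag}(\tilde G,0)$ with $\tilde G(z^0)\prec0$. If the block $\tilde G$ is absent, then $C=U$ and $\mu=0$, and we take $\Lambda=0$. Otherwise $\bar z$ minimizes $\mu$ subject to $\tilde G\preceq0$, and Slater's condition holds. The KKT theorem \cite{BS} gives a multiplier, which we pad with zeros.
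\end{proof}

A set or mapping is called \textit{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. We use the following facts \cite{vdDM94,vdDM96}.
\begin{itemize}
\item[(T1)] Semialgebraic sets, the exponential function, and restrictions of analytic functions to compact boxes in their domains are tame. So is every set defined from tame sets by a first-order formula.
\item[(T2)] A tame set with empty interior is nowhere dense.
\item[(T3)] A tame family of nonempty sets has a tame selection. A tame mapping on an open ball is analytic on some smaller open ball.
\end{itemize}

Let $X\subseteq\R^n$ be an open ball. An analytic function $k(x,a)$ on $X\times X$ \textit{has order $d$} if $k(a+\delta,a)=c_a(\delta)+O(\norm{\delta}^{d+1})$ for every $a\in X$, where $c_a$ is a form of degree $d$, possibly zero. We call $c_a$ the \textit{leading form} of $k$ at $a$.

\begin{lemma}\label{le:lead}
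Let $k$ have order $d$, let $a_0\in X$, and put $c:=c_{a_0}$.
\begin{itemize}
\item[a)] If $k(\cdot,a_0)$ or $k(a_0,\cdot)$ is a finite sum of squares of analytic functions, then $c$ is sos.
\item[b)] Let $e\in\R^n$. If $D_xk(a_0,a)[e]=0$ for all $a$, or $D_ak(x,a_0)[e]=0$ for all $x$, then $c$ is constant along the direction $e$.
\end{itemize}
\end{lemma}
\begin{proof}
Expand $k$ in the variables $\delta=x-a$ and $a-a_0$. Every monomial has degree at least $d$ in $\delta$. Hence the Taylor series of $k$ at $(a_0,a_0)$ has no terms of degree below $d$, and its part of degree $d$ is $c(x-a)$. Differentiating this series and setting $x=a_0$ or $a=a_0$ gives b). In a), the lowest-order terms of the squares cannot cancel. So each function being squared vanishes to order at least $\ell$, and $c$ is the sum of the squares of their parts of degree $\ell$.
\end{proof}

\section{Reformulations of psd-convex matrix inequalities}\label{sec:lifts}

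\subsection{Lifts and the main theorem}
\begin{definition}
A \textit{lift} of a set $K$ is a representation $K=\pi(C_1\cap\dots\cap C_J)$, where $C_1,\dots,C_J$ are convex subsets of some $\R^N$ and $\pi$ is affine.
\end{definition}

No bound is imposed on $N$ or $J$.

\begin{definition}\label{de:simple}
Let $m\geq1$. A lift is \textit{$(d,m)$-simple} if each $C_j$ is of one of the following types:
\begin{itemize}
\item[(A)] a psd-convex constraint of any size in which $G$ is a polynomial of degree less than $d$;
\item[(B)] a psd-convex constraint of any size such that, for each $z\in U$, the biquadratic form $(y,v)\mapsto v^TD^2G(z)[y,y]v$ is a sum of squares of bilinear forms;
\item[(C)] a psd-convex constraint of size at most $m$;
\item[(D)] a set $\{z\mid Mz+b\in A\}$, where $A\subseteq\R^m$ is convex and tame.
\end{itemize}
\end{definition}

In (A), psd-convexity is required only on $U$. Types (A) and (B) both contain all LMIs and linear equations. Type (B) also contains the Schur mappings $XQ^{-1}X^T-Y$ of \cite{TGMD} and the mapping $X^{-1}-Y$ on $X\succ0$. Type (C) contains every analytic convex scalar inequality, in any number of variables. For $m\geq3$, type (D) contains the three-dimensional exponential and power cones.

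\begin{theorem}\label{th:main}
Let $d=2\ell\geq4$ and $m\geq1$. For every sufficiently large $n$ there is a polynomial mapping $\Gamma:\R^n\to\Sym^p$ of degree $d$, with $p=\binom{n+\ell-1}{\ell-1}$, which is psd-convex on $\R^n$ and has the following property. If $X\subseteq\R^n$ is an open ball and
\begin{equation}\label{eq:sandwich}
\{(x,\Gamma(x))\mid x\in X\}\ \subseteq\ K\ \subseteq\ \{(x,Y)\mid \Gamma(x)\preceq Y\},
\end{equation}
then $K$ has no $(d,m)$-simple lift.
\end{theorem}

In particular, the theorem applies to the feasible set of the psd-convex inequality $\Gamma(x)-Y\preceq0$. The proof is completed in Section \ref{sec:rigid}.

\subsection{A family of psd-convex mappings}
\begin{definition}
A set $K$ \textit{carries} a form $f$ on $\R^n$ if there are an open ball $X\subseteq\R^n$, a polynomial mapping $\xi$ with $\xi(X)\subseteq K$, and affine functions $\lambda_a$ with coefficients polynomial in $a$, such that
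\[
\lambda_a\geq0\ \text{ on } K,\qquad \lambda_a(\xi(x))=f(x-a)\qquad(x,a\in X).
\]
\end{definition}

Let $\mathcal F_i$ be the space of forms of degree $i$ in $\zeta=(\zeta_1,\dots,\zeta_n)$. For $x\in\R^n$ put $\bar x:=x^T\zeta\in\mathcal F_1$. We consider linear functionals $T$ on $\mathcal F_d$ that satisfy
\begin{equation}\label{eq:T}
T(\bar y^{\,2}w^2)\geq0\qquad\text{for all } y\in\R^n,\ w\in\mathcal F_{\ell-1}.
\end{equation}
The form $f(x):=T(\bar x^{\,d})$ is then nonnegative. Identify $\R^p$ with the space of tuples $v=(v_0,\dots,v_{\ell-1})$, $v_i\in\mathcal F_i$, and define $\Gamma(x)\in\Sym^p$ by
\begin{equation}\label{eq:Gamma}
v^T\Gamma(x)v:=\sum_{i,j=0}^{\ell-1}\frac{d(d-1)}{(d-i-j)(d-i-j-1)}\;T\big(v_iv_j\,\bar x^{\,d-i-j}\big).
\end{equation}
The upper left entry of $\Gamma$ is $f$, so $\Gamma$ has degree $d$ if $f\neq0$.

\begin{lemma}\label{le:Gamma}
If \eqref{eq:T} holds, then $\Gamma$ is psd-convex on $\R^n$, and every set $K$ satisfying \eqref{eq:sandwich} carries $f$.
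\end{lemma}
\begin{proof}
Differentiating \eqref{eq:Gamma} twice gives
\begin{equation}\label{eq:hess}
v^TD^2\Gamma(x)[y,y]v=d(d-1)\,T(\bar y^{\,2}w^2),\qquad w:=\sum_{i=0}^{\ell-1}v_i\,\bar x^{\,\ell-1-i}.
\end{equation}
Thus $\Gamma$ is psd-convex. Let $\nu(a)$ be the tuple with components $\binom{\ell-1}{i}(-\bar a)^i$. For $v=\nu(a)$ we have $w=(\bar x-\bar a)^{\ell-1}$, and \eqref{eq:hess} equals $D^2f(x-a)[y,y]$. Therefore
\[
\lambda_a(x,Y):=\nu(a)^T\big(Y-\Gamma(x)\big)\nu(a)+f(x-a)
\]
is affine in $(x,Y)$, with coefficients polynomial in $a$. It is nonnegative if $Y\succeq\Gamma(x)$, and it equals $f(x-a)$ at $\xi(x):=(x,\Gamma(x))$.
\end{proof}

Let $\Sigma_m$ be the set of finite sums of forms of degree $d$ on $\R^n$, each of which is either a square, or nonnegative and constant along a subspace of codimension at most $m$. The following lemma is proved in the Appendix.

\begin{lemma}\label{le:random}
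For fixed $d$ and $m$ and every sufficiently large $n$, there is a functional $T$ satisfying \eqref{eq:T} whose form $f$ does not belong to $\Sigma_m$.
\end{lemma}

\begin{remark}
For $d=4$, condition \eqref{eq:T} just says that $f$ is convex. Lemma \ref{le:Gamma}, a convex quartic that is not sos \cite{Ble,Sau}, and the argument of \cite{Sch18} then already exclude lifts by LMIs. The next section is needed to exclude nonlinear lifts.
\end{remark}

\section{Rigidity and the structure of lifts}\label{sec:rigid}

\subsection{The linearization error along a curve}
\begin{lemma}\label{le:rigid}
Let $G:U\to\Sym^p$ be analytic and psd-convex. Let $\gamma:I\to U$ and $v:I\to\R^p$ be analytic on an open interval $I$, and put $q_s(z):=v(s)^T\Delta(z,\gamma(s))v(s)$. Suppose that, for some constant $c$,
\begin{equation}\label{eq:flat}
q_s(\gamma(t))\leq c\,(t-s)^d\qquad\text{for all } s,t\in I.
\end{equation}
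For $s\in I$ define, with $\gamma$, $v$ and their derivatives evaluated at $s$,
\[
\alpha:=\frac{v^TD^dG(\gamma)[\gamma',\dots,\gamma']\,v}{d!},\qquad
\beta:=\frac{v^TD^2G(\gamma)[\gamma^{(\ell)},\gamma^{(\ell)}]\,v}{2\,(\ell!)^2}.
\]
Then, as $h\to0$:
\begin{itemize}
\item[a)] $q_s(\gamma(s+h))=(\alpha+\beta)h^d+O(h^{d+1})$;
\item[b)] $q_s(\gamma(s)+h\gamma'(s))=\alpha h^d+O(h^{d+1})$;
\item[c)] $v(s)^TD^2G(\gamma(s+h))[\gamma'(s),\gamma'(s)]\,v(s)=d(d-1)\alpha h^{d-2}+O(h^{d-1})$.
\end{itemize}
\end{lemma}

Vanishing at a single $s$ would not suffice. The convex quartic $z_2^4$ restricts to $t^8$ on the parabola $(t,t^2)$, although $\alpha=\beta=0$ at the origin for $d=8$. Step 3 below rules out contributions of this kind.

\begin{proof}
For $r\geq2$, $j_1,\dots,j_r\geq1$ and $i,k\geq0$, consider the function of $s$
\[
[j_1,\dots,j_r\,|\,i,k]:=(v^{(i)})^TD^rG(\gamma)[\gamma^{(j_1)},\dots,\gamma^{(j_r)}]\,v^{(k)} .
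\]
We call it a \textit{bracket} of \textit{weight} $j_1+\dots+j_r+i+k$. It is symmetric in the $j$'s and in $i,k$. Its derivative is the sum of the bracket with one more index $j=1$ and of the $r+2$ brackets obtained by raising one index by $1$.

Fix $s$. For small $u=(u_1,\dots,u_d)$ and arbitrary $w=(w_0,\dots,w_d)$ put
\[
\Phi(u,w):=\Big(\sum_iw_iv^{(i)}\Big)^T\Delta\Big(\gamma+\sum_ju_j\gamma^{(j)},\ \gamma\Big)\Big(\sum_iw_iv^{(i)}\Big).
\]
This function is analytic, convex in $u$ and quadratic in $w$. Expand
\begin{equation}\label{eq:expand}
\Phi\big((h^ju_j)_j,(h^iw_i)_i\big)=\sum_{\rho\geq2}h^\rho\,w^TP_\rho(u)w ,
\end{equation}
where $P_\rho$ is a symmetric polynomial matrix with rows and columns indexed by $0,\dots,d$. Give $u_j$ the weight $j$. The entry $(P_\rho)_{ik}$ is weighted homogeneous of weight $\rho-i-k$ and has no constant or linear terms. Every bracket of weight $\rho\leq d$ is one of its derivatives:
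\begin{equation}\label{eq:coef}
[j_1,\dots,j_r\,|\,i,k]=\partial_{j_1}\cdots\partial_{j_r}(P_\rho)_{ik}(0).
\end{equation}
If $P_{\rho'}=0$ for all $\rho'<\rho$, then $P_\rho$ is psd-convex on $\R^d$. Indeed, dividing \eqref{eq:expand} by $h^\rho$ and letting $h\downarrow0$ exhibits $w^TP_\rho(u)w$ as a limit of convex functions of $u$.

\textit{Step 1. All brackets of weight less than $d$ vanish on $I$.}
Suppose that, at the fixed $s$, the first nonzero $P_\rho$ has $\rho<d$. Put
\[
\psi(\tau):=(\tau^j/j!)_{j=1}^d,\qquad \omega(\sigma):=(\sigma^i/i!)_{i=0}^d .
\]
Let $R_\sigma(u)$ be the linearization error, with base point $\psi(\sigma)$, of the convex polynomial $\omega(\sigma)^TP_\rho(u)\omega(\sigma)$. Fix $\sigma,\tau\in\R$. Replacing $\gamma$ and $v$ by their Taylor polynomials of degree $d$ at $s$ changes $q_{s+h\sigma}(\gamma(s+h\tau))$ by $O(h^{d+1})$. Moreover, linearization errors are unaffected by adding affine functions, and commute with affine substitutions. So \eqref{eq:expand} gives
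\[
q_{s+h\sigma}(\gamma(s+h\tau))=h^\rho R_\sigma(\psi(\tau))+O(h^{\rho+1}).
\]
By \eqref{eq:flat}, $R_\sigma(\psi(\tau))=0$ for all $\sigma,\tau$. The polynomial $R_\sigma$ is convex and nonnegative, so it vanishes on the convex hull of $\psi(\R)$. This hull has nonempty interior, whence $R_\sigma=0$. Thus $\omega(\sigma)^TD^2P_\rho(u)[y,y]\,\omega(\sigma)=0$ for all $\sigma,u,y$. The matrix $D^2P_\rho(u)[y,y]$ is positive semidefinite and the vectors $\omega(\sigma)$ span $\R^{d+1}$, so this matrix is zero. Hence $P_\rho=0$, a contradiction. As $s$ was arbitrary, the claim follows, and $P_d$ is psd-convex.

\textit{Step 2. Two observations.}
Let $P$ be a nonnegative weighted homogeneous polynomial of weight $2e$, $e\geq1$.
\begin{itemize}
\item[(i)] If $j$ does not divide $e$, then $P$ vanishes on the $u_j$-axis. Otherwise its restriction would be a nonzero multiple of $u_j^{2e/j}$, and $2e/j$ would have to be an even integer.
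\item[(ii)] If $P$ is convex and vanishes on the $u_j$-axis, then it does not depend on $u_j$. This is because a finite convex function that is constant on a line is constant on every parallel line.
\end{itemize}
The entries $Q:=(P_d)_{00}$ and $\tilde Q:=(P_d)_{11}$ are convex, with zero value and gradient at the origin, and hence nonnegative. Their weights are $2\ell$ and $2(\ell-1)$. So $Q$ depends only on those $u_j$ for which $j$ divides $\ell$, and $\tilde Q$ only on those for which $j$ divides $\ell-1$.

\textit{Step 3. $Q$ depends only on $u_1$ and $u_\ell$.}
Let $j$ divide $\ell$, with $1<j<\ell$, and put $r:=d/j\geq4$. Write $j^{\times t}$ for $t$ copies of the index $j$. The bracket $[j-1,j^{\times(r-1)}\,|\,0,0]$ has weight $d-1$, so it vanishes on $I$. Differentiating it, we obtain
\begin{equation}\label{eq:relation}
\begin{aligned}
0={}&[j^{\times r}\,|\,0,0]+[1,j-1,j^{\times(r-1)}\,|\,0,0]\\
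&+(r-1)[j+1,j-1,j^{\times(r-2)}\,|\,0,0]+2[j-1,j^{\times(r-1)}\,|\,1,0].
\end{aligned}
\end{equation}

The polynomial $\partial_{j-1}^2Q$ is nonnegative of weight $2(\ell-j+1)$, and $j$ does not divide $\ell-j+1$. By (i) it vanishes on the $u_j$-axis. Since the Hessian of $Q$ is positive semidefinite, $\partial_i\partial_{j-1}Q$ vanishes on this axis for every $i$. By \eqref{eq:coef}, the second and third brackets in \eqref{eq:relation} are zero.

Next, $j$ does not divide $\ell-1$, so $\partial_j^2\tilde Q=0$. This is the $(1,1)$ entry of the positive semidefinite matrix $\partial_j^2P_d(u)$, so $\partial_j^2(P_d)_{10}=0$ identically. As $r-1\geq2$, the fourth bracket in \eqref{eq:relation} is zero too.

We conclude that $\partial_j^rQ(0)=0$. Thus $Q$ vanishes on the $u_j$-axis, and by (ii) it does not depend on $u_j$.

\textit{Step 4. Conclusion.}
By Step 3 and \eqref{eq:coef},
\[
Q=\alpha u_1^d+b\,u_1^\ell u_\ell+\beta\,(\ell!)^2u_\ell^2
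\]
for some $b$. Since $\partial_1^2Q\geq0$ for all values of $u_\ell$, we have $b=0$. Now take $w=(1,0,\dots,0)$ in \eqref{eq:expand}. The choice $u=\psi(1)$ gives a), and $u=(1,0,\dots,0)$ gives b). Differentiating \eqref{eq:expand} twice in $u_1$, dividing by $h^2$ and setting $u=\psi(1)$ gives c).
\end{proof}

\subsection{Forms carried by a lift}
\begin{theorem}\label{th:structure}
Suppose that $K$ carries a form $f$ of degree $d=2\ell\geq4$.
\begin{itemize}
\item[a)] If $K$ has a lift by psd-convex constraints, then $f$ is the sum of an sos form and a convex form.
\item[b)] If $K$ has a lift by constraints of types (A) and (B), then $f$ is sos.
\item[c)] If $K$ has a $(d,m)$-simple lift, then $f\in\Sigma_m$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $K=\pi(Z)$ with $Z=C_1\cap\dots\cap C_J$. All the types of constraints are preserved under affine substitutions. We may therefore replace $\R^N$ by the affine hull of $Z$, and assume that $Z$ has nonempty interior.

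\textit{Step 1. Splitting the valid inequalities.}
Let $a\in X$, and choose $z\in Z$ with $\pi(z)=\xi(a)$. The affine function $\lambda_a(\pi(\cdot))$ is nonnegative on $Z$ and vanishes at $z$. The sets $C_j$ have a common interior point, so the normal cone of $Z$ at $z$ is the sum of their normal cones \cite[Corollary 23.8.1]{Roc}. Hence there are affine functions $\mu_j$, nonnegative on $C_j$, such that
\begin{equation}\label{eq:split}
z\in Z,\qquad \pi(z)=\xi(a),\qquad \sum_j\mu_j=\lambda_a(\pi(\cdot)),\qquad \mu_j(z)=0 .
\end{equation}
If $C_j$ is a psd-convex constraint with data $G_j,U_j$, Lemma \ref{le:mult} provides square matrices $V_j,W_j$ with
\begin{equation}\label{eq:VW}
-G_j(z)=W_jW_j^T,\qquad V_j^TW_j=0,\qquad \nabla\mu_j=-DG_j(z)^*(V_jV_j^T).
\end{equation}

\textit{Step 2. An analytic choice.}
The intersection of the open sets $U_j$ is a countable union of compact boxes. For one such box, consider the tuples $(a,z,(\mu_j),(V_j),(W_j))$ with $a\in X$ and $z$ in the box that satisfy \eqref{eq:split}, \eqref{eq:VW}, and $\mu_j\geq0$ on $C_j$ for the constraints of type (D). By (T1), they form a tame set. The projections of these countably many sets cover $X$. By Baire's theorem and (T2), one projection has nonempty interior. By (T3), after shrinking $X$, we can choose $z=\varphi(a)$, $\mu_{j,a}$, $V_j(a)$ and $W_j(a)$ analytically in $a\in X$.

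Evaluating at $\varphi(x)$ gives $f(x-a)=\sum_j\mu_{j,a}(\varphi(x))$. Together with \eqref{eq:cert}, this writes $f(x-a)$ as a finite sum of nonnegative analytic functions of three kinds:
\begin{align}
k(x,a)&=\mu_a(\varphi(x)), \label{eq:k1}\\
k(x,a)&=\big(v(a)^Tw(x)\big)^2, \label{eq:k2}\\
k(x,a)&=v(a)^T\Delta(\varphi(x),\varphi(a))\,v(a). \label{eq:k3}
\end{align}
We have dropped the index $j$. The first kind comes from constraints of type (D). In the other two, $v$ is a column of $V_j$ and $w$ is a column of $W_j$. Each summand satisfies $0\leq k(x,a)\leq f(x-a)$, so it has order $d$. Fix $a_0\in X$. Then $f$ is the sum of the leading forms $c$ of the summands at $a_0$, and each $c$ is nonnegative.

\textit{Step 3. The summands \eqref{eq:k1} and \eqref{eq:k2}.}
For \eqref{eq:k2}, $c$ is sos by Lemma \ref{le:lead} a). In \eqref{eq:k1}, the function $\mu_a$ is nonnegative on a nonempty set that is invariant under translation by $\ker M$. So $\mu_a$ is constant along $\ker M$. It follows that $D_xk(a_0,a)[e]=0$ for all $a$ whenever $MD\varphi(a_0)e=0$. These vectors $e$ form a subspace of codimension at most $m$, and Lemma \ref{le:lead} b) gives $c\in\Sigma_m$.

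\textit{Step 4. The summands \eqref{eq:k3}.}
For $a\in X$ and $\delta\in\R^n$, the curves $s\mapsto\varphi(a+s\delta)$ and $s\mapsto v(a+s\delta)$ satisfy \eqref{eq:flat} with the constant $f(\delta)$. By Lemma \ref{le:rigid} a), the leading form at $a$ is $\alpha_a+\beta_a$, where
\begin{align*}
\alpha_a(\delta)&=\frac1{d!}\,v(a)^TD^dG(\varphi(a))[D\varphi(a)\delta,\dots,D\varphi(a)\delta]\,v(a),\\
\beta_a(\delta)&=\frac1{2(\ell!)^2}\,v(a)^TD^2G(\varphi(a))[y(\delta),y(\delta)]\,v(a),
\end{align*}
and $y(\delta):=D^\ell\varphi(a)[\delta,\dots,\delta]$. The form $\beta_a$ is a positive semidefinite quadratic form in the components of $y(\delta)$, so it is sos. By Lemma \ref{le:rigid} b),
\[
\alpha_a(\delta)=\lim_{h\to0}h^{-d}\,v(a)^T\Delta\big(\varphi(a)+hD\varphi(a)\delta,\ \varphi(a)\big)v(a),
\]
which is a limit of convex functions of $\delta$. This proves a). We now distinguish the types.

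For type (A) we have $D^dG=0$. Hence $c=\beta_{a_0}$ is sos.

For type (B), consider
\[
\tilde k(x,a):=v(a)^TD^2G(\varphi(x))\big[D\varphi(a)(x-a),\,D\varphi(a)(x-a)\big]v(a).
\]
By Lemma \ref{le:rigid} c), $\tilde k$ has order $d$ and leading forms $d(d-1)\alpha_a$. The hypothesis at the single point $\varphi(a_0)$ shows that $\tilde k(a_0,\cdot)$ is a sum of squares of analytic functions. By Lemma \ref{le:lead} a), $\alpha_{a_0}$ is sos, and so is $c$. This proves b).

For type (C), differentiation of \eqref{eq:k3} gives
\begin{align*}
D_ak(x,a)[e]={}&2\,(Dv(a)e)^T\Delta(\varphi(x),\varphi(a))\,v(a)\\
&-v(a)^TD^2G(\varphi(a))\big[D\varphi(a)e,\ \varphi(x)-\varphi(a)\big]v(a).
\end{align*}
The bilinear form $v(a)^TD^2G(\varphi(a))[\cdot,\cdot]v(a)$ is positive semidefinite. Its value at the pair $(D\varphi(a)e,D\varphi(a)e)$ is twice the coefficient of $h^2$ in $k(a+he,a)$, which is zero. So $D\varphi(a)e$ lies in its kernel, and the second term vanishes. At $a=a_0$ the first term vanishes for $e\in\ker Dv(a_0)$. This subspace has codimension at most $m$, since $v$ has at most $m$ components. Lemma \ref{le:lead} b) gives $c\in\Sigma_m$, which proves c).
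\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $T$ from Lemma \ref{le:random} and define $\Gamma$ by \eqref{eq:Gamma}. By Lemma \ref{le:Gamma}, $\Gamma$ is psd-convex and every $K$ satisfying \eqref{eq:sandwich} carries $f$. Since $f\notin\Sigma_m$, the mapping $\Gamma$ has degree $d$, and Theorem \ref{th:structure} c) excludes a $(d,m)$-simple lift of $K$.
\end{proof}

\section{Applications to bilinear matrix inequalities}\label{sec:app}
By a \textit{BMI set} we mean a set $\{z\mid F(z)\preceq0\}$, where $F$ is a symmetric polynomial matrix of degree at most two. No projection is allowed here. To make the constraint bilinear in two separate groups of variables, replace each product $z_iz_j$ by $z_iz_j'$ and impose $z'=z$. The feasible set is then a linearly isomorphic copy of the original one.

\subsection{BMI formulation without auxiliary variables}
The following construction is modelled on the exact augmented Lagrangian of Di Pillo and Grippo \cite{DG}.

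\begin{lemma}\label{le:bmi}
Let $P:\R^N\to\Sym^p$ be polynomial. If $K=\{z\mid P(z)\preceq0\}$ is bounded, then $K$ is a BMI set.
\end{lemma}
\begin{proof}
Let $K$ lie in the ball $\norm z\leq R$. Let $\Theta(z)$ be the block column of the matrices $z^\iota I_p$, where $z^\iota$ runs through the monomials of degree at most $\deg P$ in order of increasing degree. Choose a constant symmetric matrix $S$ with $\Theta^TS\Theta=-P$. Each nonconstant monomial is a variable times an earlier monomial. So there is a unit lower triangular matrix $L(z)$, affine in $z$, with $L(z)\Theta(z)=E:=[I_p\ 0\ \cdots\ 0]^T$. Put
\[
C(z):=\begin{bmatrix}S&L(z)^T\\L(z)&0\end{bmatrix},\qquad B:=\begin{bmatrix}0\\E\end{bmatrix}.
\]
Then
\[
C^{-1}=\begin{bmatrix}0&L^{-1}\\L^{-T}&-L^{-T}SL^{-1}\end{bmatrix},\qquad B^TC^{-1}B=-\Theta^TS\Theta=P .
\]
Choose $\kappa>0$ such that $C(z)^{-1}+\kappa I\succ0$ on the ball, and define the quadratic mapping
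\begin{equation}\label{eq:F}
F(z):=-\begin{bmatrix}0&B^T\\B&C(z)\end{bmatrix}-\kappa\begin{bmatrix}B&C(z)\end{bmatrix}^T\begin{bmatrix}B&C(z)\end{bmatrix}.
\end{equation}
With the invertible substitution $(v,u)\mapsto(v,r)$, $r:=Bv+C(z)u$, we find
\[
\begin{bmatrix}v\\u\end{bmatrix}^TF(z)\begin{bmatrix}v\\u\end{bmatrix}=v^TP(z)v-r^T\big(C(z)^{-1}+\kappa I\big)r .
\]
On the ball, $F(z)\preceq0$ is therefore equivalent to $P(z)\preceq0$. Appending the diagonal entry $\norm z^2-R^2$ completes the proof.
\end{proof}

Formula \eqref{eq:F} is an affine mapping minus a psd-convex quadratic one. It is thus a decomposition of the kind used in \cite{TGMD}, and linearizing its concave part gives an LMI.

\subsection{The degree needed to convexify a BMI}
\begin{definition}
The \textit{convexification degree} of a set $K$ is the least integer $D\geq1$ such that $K$ is an affine image of a set $\{z\in\R^N\mid G(z)\preceq0\}$, where $G$ is a polynomial of degree at most $D$ that is psd-convex on $\R^N$. It is $\infty$ if there is no such $D$.
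\end{definition}

Degree $1$ means that $K$ has a lift by LMIs.

\begin{theorem}\label{th:bmi}
The convexification degrees of nonempty compact convex BMI sets are exactly
\[
1,\ 4,\ 6,\ 8,\ \dots,\ \infty .
\]
Moreover, some compact convex BMI set has no lift by psd-convex constraints, even with analytic data.
\end{theorem}
\begin{proof}
\textit{Step 1. No other value occurs.}
The top-degree part of a convex polynomial is convex, and an odd convex function is linear. Applying this to $v^TGv$ shows that a polynomial mapping that is psd-convex on $\R^N$ cannot have odd degree $D\geq3$. Degree two reduces to degree one, as in \cite{Nie}. To see this, write $G(z)=A(z)+\Psi(zz^T)$ with $A$ affine and $\Psi$ linear. Psd-convexity says that $\Psi$ maps positive semidefinite matrices to positive semidefinite matrices. So $G(z)\preceq0$ if and only if $A(z)+\Psi(Z)\preceq0$ for some $Z\succeq zz^T$. The last condition is an LMI by Schur's complement.

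\textit{Step 2. The finite values occur.}
A ball has degree $1$. For even $d\geq4$, take $\Gamma$ from Theorem \ref{th:main} and put
\begin{equation}\label{eq:Kd}
K_d:=\{(x,Y)\mid \Gamma(x)\preceq Y,\ \ \norm x^2+Y\circ Y\leq R^2\},
\end{equation}
where $R$ is so large that \eqref{eq:sandwich} holds for the unit ball $X$. This set is compact and convex, and it is a BMI set by Lemma \ref{le:bmi}. Its convexification degree is at most $d$ by \eqref{eq:Kd}, and at least $d$ by Theorem \ref{th:main}.

\textit{Step 3. The value $\infty$ occurs.}
Let $K_\infty:=\{(t,ty)\mid 0\leq t\leq1,\ y\in K_4\}$. This compact convex set consists of the triples $(t,x,Y)$ satisfying the polynomial inequalities
\[
0\leq t\leq1,\qquad \norm x^2+Y\circ Y\leq R^2t^2,\qquad t^4\Gamma(x/t)-t^3Y\preceq0 .
\]
By Lemma \ref{le:bmi} it is a BMI set. Suppose that it has a lift by psd-convex constraints. Combining them into one block diagonal constraint and passing to the affine hull, we get $K_\infty=\pi(C)$ with $C$ as in Lemma \ref{le:mult}. Choose $\bar z\in C$ with $\pi(\bar z)=0$. By that lemma, a vector $c$ satisfies $c^Ty\geq0$ for all $y\in K_\infty$ if and only if \eqref{eq:kkt} holds for $\mu=c^T\pi(\cdot)$ and some $\Lambda\succeq0$. These are LMI conditions on $(c,\Lambda)$, so the cone of such vectors $c$ has a lift by LMIs. Lifts by LMIs pass to dual cones and affine sections \cite[Chapter 3]{NP}. The dual cone is the closed cone generated by $K_\infty$, and its section $t=1$ is a copy of $K_4$. This contradicts Step 2.
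\end{proof}

\subsection{Bounded sizes and fixed lists of cones}
Taking $d=4$ in \eqref{eq:Kd} and using the other types in Definition \ref{de:simple}, we obtain a statement in which the degree of the reformulation is not restricted.

\begin{corollary}
For every $m$ there is a compact convex BMI set that is also the feasible set of a psd-convex quartic matrix inequality, but has no lift by any finite combination of
\begin{itemize}
\item LMIs and constraints of type (B), of any size;
\item analytic psd-convex inequalities of size at most $m$;
\item affine preimages of tame convex subsets of $\R^m$.
\end{itemize}
\end{corollary}

Consequently, LMIs together with a fixed finite list of tame convex cones never suffice to express all psd-convex quartic inequalities exactly.

\section{Concluding remarks}\label{sec:end}
Auxiliary variables cannot in general lower the degree of a psd-convex matrix inequality once that degree is at least four. Every level of the resulting hierarchy is occupied by a BMI with compact convex feasible set. This contrasts with the dimension-free setting \cite{HM04,HM12}.

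The results concern exact lifts with affine projections. They do not exclude approximate lifts, sequences of LMI problems as in \cite{TGMD}, or nonlinear changes of variables as in \cite{Lee}. The number of variables in our examples depends on $d$ and $m$, and we do not know whether the degree hierarchy is infinite in a fixed dimension. It would also be of interest to find explicit examples for $d\geq6$, and to determine which levels occur among the BMIs of static output feedback design.

\appendix
\section{Proof of Lemma \ref{le:random}}
For a form $P=\sum_\iota P_\iota\zeta^\iota$ of degree $j$, let $\hat P$ be the symmetric tensor with $P(\zeta)=\langle\hat P,\zeta^{\otimes j}\rangle$. Tensors carry the Euclidean norm. Let $g$ be a standard Gaussian vector in $\R^n$. The component of degree $j$ in the Hermite expansion of $P$ has the coefficients $P_\iota$, so
\begin{equation}\label{eq:gauss1}
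\E\,P(g)^2\ \geq\ \sum_\iota\iota!\,P_\iota^2\ =\ j!\,\norm{\hat P}^2 .
\end{equation}
Multiplication by $\zeta_1$ does not decrease the middle sum. By rotation invariance it follows that
\begin{equation}\label{eq:gauss2}
\E\big[(y^Tg)^2w(g)^2\big]\geq\norm y^2\norm{\hat w}^2\qquad(y\in\R^n,\ w\in\mathcal F_{\ell-1}).
\end{equation}

\textit{Step 1. A random tensor.}
Let $n\geq d$. Choose independent uniform signs $\varepsilon_I$ for the $d$-element subsets $I$ of $\{1,\dots,n\}$. Let $S$ be the symmetric tensor whose entry at $(i_1,\dots,i_d)$ is $\varepsilon_{\{i_1,\dots,i_d\}}$ if the indices are distinct, and $0$ otherwise. Put $\kappa:=2\sqrt{26\,d!}$. We claim that, for some choice of signs,
\begin{align}
|\langle S,\,y\otimes y'\otimes W\otimes W'\rangle|&\leq\kappa\,n^{(\ell-1)/2},\label{eq:S1}\\
|\langle S,\,V\otimes V'\rangle|&\leq\kappa\,n^{\ell/2}\label{eq:S2}
\end{align}
for all unit vectors $y,y'$, all unit tensors $W,W'$ of order $\ell-1$, and all unit tensors $V,V'$ of order $\ell$.

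For a fixed unit tensor $A$ we have $\langle S,A\rangle=\sum_I\varepsilon_IA_I$, where $\sum_IA_I^2\leq d!$ by the Cauchy--Schwarz inequality. By Hoeffding's inequality, $|\langle S,A\rangle|>\frac\kappa2\sqrt M$ has probability at most $2e^{-13M}$. Each of \eqref{eq:S1} and \eqref{eq:S2} concerns a multilinear form with at most four arguments, in spaces of dimension at most $M=n^{\ell-1}$ and $M=n^\ell$, respectively. Each unit sphere has a $\frac18$-net with at most $17^M$ points, and the norm of the multilinear form is at most twice its maximum modulus on the product of the nets. So each bound fails with probability at most $2\cdot17^{4M}e^{-13M}\leq2e^{-M}<\frac12$. This proves the claim. We fix such a tensor $S$.

\textit{Step 2. The functional $T$.}
Put $\theta:=\kappa^{-1}n^{-(\ell-1)/2}$ and $\eta:=\kappa^{-1}n^{-\ell/2}$. For forms $P$ of degree $d$ define
\[
T(P):=\E\,P(g)+\theta\langle S,\hat P\rangle,\qquad \mathcal L(P):=\E\,P(g)-\eta\langle S,\hat P\rangle .
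\]
Since $S$ is symmetric, its pairing with the tensor of $\bar y^{\,2}w^2$ equals $\langle S,y\otimes y\otimes\hat w\otimes\hat w\rangle$. Hence \eqref{eq:gauss2} and \eqref{eq:S1} give \eqref{eq:T}. The form of $T$ and its tensor are
\[
f(x)=(d-1)!!\,\norm x^d+\theta\langle S,x^{\otimes d}\rangle,\qquad \hat f=\E\,g^{\otimes d}+\theta S .
\]

\textit{Step 3. $\mathcal L$ is nonnegative on $\Sigma_m$ for large $n$.}
For a form $P$ of degree $\ell$, \eqref{eq:gauss1} and \eqref{eq:S2} give $\mathcal L(P^2)\geq(\ell!-1)\norm{\hat P}^2\geq0$.

Now let $n\geq m$, and let $P$ be a nonnegative form of degree $d$ that is constant along a subspace of codimension at most $m$. Then $P(x)=P_0(o_1^Tx,\dots,o_m^Tx)$ with orthonormal vectors $o_i$ and a nonnegative form $P_0$ on $\R^m$. Let $\norm{P_0}_1$ be the sum of the absolute values of its coefficients. All norms on the forms of degree $d$ on $\R^m$ are equivalent, so
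\[
\norm{P_0}_1\leq b\,\E|P(g)|=b\,\E\,P(g)
\]
with a constant $b$ depending only on $d$ and $m$. Applying \eqref{eq:S1} to the tensors $o_{i_1}\otimes\dots\otimes o_{i_d}$ yields
\[
\eta\,|\langle S,\hat P\rangle|\leq n^{-1/2}\norm{P_0}_1\leq b\,n^{-1/2}\,\E\,P(g).
\]
Thus $\mathcal L(P)\geq0$ as soon as $n\geq b^2$.

\textit{Step 4. $\mathcal L(f)<0$ for large $n$.}
The tensor $S$ is supported on distinct indices, so $\E\langle S,g^{\otimes d}\rangle=0$. Therefore
\begin{align*}
\mathcal L(f)&=(d-1)!!\;\E\norm g^d-\eta\theta\norm S^2\\
&=(d-1)!!\;n(n+2)\cdots(n+d-2)-\frac{n(n-1)\cdots(n-d+1)}{\kappa^2\,n^{\ell-1/2}} .
\end{align*}
The first term grows like $n^\ell$ and the second like $n^{\ell+1/2}$. So $\mathcal L(f)<0$ for large $n$, and Step 3 shows that $f\notin\Sigma_m$. \hfill$\square$

\end{document}
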